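# General nonlinear independent subspace analysis: a Jordan–Hölder theorem for random vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

General independent subspace analysis (ISA) splits a random vector uniquely into irreducible independent components, but a single nonlinear interaction can fuse two components into one. We prove a finer decomposition theorem that undoes such interactions. Every random vector with a smooth dissipative density is a linear mixture of a cascade of independent simple sources. In a cascade each source is shifted, and each scalar source is also rescaled, by unknown functions of its predecessors, with the scales bounded below. We show that the non-Gaussian sources are unique up to order and linear transformation. No generative model, block sizes or genericity conditions are assumed. If at most one source is Gaussian, the sources carry a canonical partial order whose connected components form the ISA. As a consequence, linear mixtures of affine autoregressive flows with light tails are identifiable from one distribution. Examples show that uniqueness fails with exponential tails or with vanishing scales.

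## 1 Nonlinear independent subspace analysis

Call a random vector $E$ a *source* of the random vector $X$ if
$$X=A\big(Y,\ m(Y)+\sigma(Y)E\big)$$
for an invertible matrix $A$, a vector $Y$ independent of $E$, and functions $m$ and $\sigma>0$. For $m=0$ and $\sigma=1$ this is an independent component, and splitting off such components for as long as possible is the general ISA of Theis [18]. Splitting off sources gives a finer decomposition. Our goal is to determine its indeterminacies.

### 1.1 Why extend ISA?

A random vector is *irreducible* if it has no proper independent component. Theis [18] and Gutch and Theis [7] showed that every square-integrable vector has an essentially unique decomposition into irreducible components. Unlike the uniqueness theorem for independent component analysis (ICA) [4], this does not presuppose that the data follow a model.

However, the decomposition is easily trivial. Let $E_1,E_2$ be independent with density proportional to $e^{-t^4}$. Then $(E_1,\tanh E_1+E_2)$ is irreducible, so ISA finds neither source. Admitting all nonlinear demixing maps goes too far, because uniqueness is then lost entirely [10].

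Algebra suggests a middle course. Uniqueness of ISA resembles the Krull–Schmidt theorem on direct sums. An indecomposable module can still be built from simple factors by successive extensions, and the Jordan–Hölder theorem says that these factors are unique. We prove the corresponding statement for random vectors.

### 1.2 Previous approaches to nonlinear dependence

Topographic ICA [9] and tree-dependent component analysis [3] allow dependent components by prescribing the pattern of dependence. Kivva et al. [14] identify piecewise affine mixing maps under Gaussian mixture priors.

Equations $Z=m(Y)+E$ are the additive noise models of causal inference [8, 16]. Zhang and Hyvärinen [20] classified, under regularity conditions, the scalar pairs that admit such a model in both directions. For groups of variables [6] and for location-scale noise [11], the direction is identifiable unless a certain differential equation holds. Khemakhem et al. [13] relate location-scale models to affine autoregressive flows and treat the bivariate Gaussian case. In these works the variables and their grouping are observed, so there is no unknown matrix $A$.

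The closest result is due to Welch, Zhang and Uhler [19]. They allow unknown linear mixing, and assume scalar Gaussian sources, constant scales and mechanisms that are nonlinear in every direction. They identify the sources up to linear mixing within the layers of the causal graph.

Below, the sources have unknown laws and unknown dimensions, and their scales may vary. Two competing decompositions can therefore use subspaces of different dimensions that intersect each other.

### 1.3 General cascades

**Definition 1.1.** *A* cascade *of $X$ is an invertible matrix $B$ together with a representation $BX=(S_1,\dots,S_r)$,*
$$S_i=m_i(S_1,\dots,S_{i-1})+\sigma_i(S_1,\dots,S_{i-1})\,E_i, \tag{1}$$
*with mutually independent sources $E_i$ and measurable functions $m_i,\sigma_i$. We require $\inf\sigma_i>0$ if $E_i$ is scalar, and $\sigma_i\equiv1$ otherwise. A random vector is* simple *if it has no cascade of length $r\ge2$. A cascade is* complete *if all its sources are simple.*

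Scalars are simple, and simple vectors are irreducible. A simple Gaussian is therefore scalar. Simple vectors exist in every dimension (section 4). We center all sources and give the scalar ones unit variance; lemma 2.1 provides the necessary moments.

**Definition 1.2.** *Let $X$ have density $e^f$ with $f\in C^2(\mathbb R^d)$. We call $X$, or $f$,*

- light *if $f(x)\le C-c|x|^{1+\delta}$ for some $c,C,\delta>0$;*
- steep *if it is light and $|\nabla f(x)|\to\infty$ as $|x|\to\infty$;*
- dissipative *if, for some $x_0$ and some $c,C,\delta>0$,*
$$(x-x_0)\cdot\nabla f(x)\le C-c|x-x_0|^{1+\delta}. \tag{2}$$

All three notions are affine invariant. Integration along rays shows that dissipative vectors are steep. Condition (2) is familiar from Langevin sampling [17]. It holds for every finite mixture of nondegenerate Gaussians, and for every bounded vector observed in independent nondegenerate Gaussian noise.

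**Theorem 1.3** (Existence and uniqueness of complete cascades). *Every dissipative random vector has a complete cascade. Any two of its complete cascades, with sources $E_i$ and $E_i'$, have the same length. After a permutation, almost surely,*

*(i) $E_i'=L_iE_i$ with a constant invertible matrix $L_i$ for every non-Gaussian $E_i$;*

*(ii) the remaining sources of both cascades are Gaussian and have the same sum of squares.*

Dissipativity serves only to make $X$ light and all its sources steep. We will in fact prove the following.

**Theorem 1.4.** *The uniqueness statement of theorem 1.3 holds for any two complete cascades of a light vector whose sources are steep.*

This is the form suited to a generative model. Take steep scalar sources, $C^2$ functions $m_i$ of at most linear growth, and $C^2$ scales with $\log\sigma_i$ bounded. Then (1) is an affine autoregressive flow, and every invertible linear mixture of it is light. By theorem 1.4, the law of the mixture determines the non-Gaussian sources, as functions of the observation, up to order and sign.

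### 1.4 Gaussians and the order of the sources

In ISA the Gaussian part is determined up to a rotation. Statement (ii) says the same here, except that the rotation may depend on the observation. Section 4 shows that it really can. Under the usual ICA condition of at most one Gaussian, we can list all indeterminacies of $B$.

**Theorem 1.5.** *Let $X$ be dissipative, with at most one Gaussian source in a complete cascade. Then that source is unique up to sign, and there is a unique partial order $\prec$ on the sources with the following properties.*

*(i) The orders in which the sources occur in complete cascades are exactly the linear extensions of $\prec$.*

*(ii) There is a complete cascade in which $m_i$ and $\sigma_i$ depend only on the $S_j$ with $j\prec i$. Its blocks are unique up to $S_i\mapsto L_iS_i+\sum_{j\prec i}L_{ij}S_j$ with $L_i$ invertible.*

*(iii) Grouping these blocks by the connected components of $\prec$ gives the ISA of $X$.*

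## 2 Exchanging sources of unknown dimensions

The main task is to show that two sources which can each be split off first can also be split off one after the other.

### 2.1 Steps

**Lemma 2.1.** *Let $X=(Y,Z)$ be light, with $Z=m(Y)+\sigma(Y)E$ as in the last equation of a cascade. Then $Y$ and $E$ are light, and $m,\sigma$ can be taken $C^2$. If $X$ is dissipative, so are $Y$ and $E$.*

*Proof.* The conditional laws of $Z$ given $Y=y$ are light, so $E$ has moments and can be normalized. Then $m$ agrees almost everywhere with the conditional mean of $Z$, and in the scalar case $\sigma$ agrees with the conditional standard deviation. Both are continuous by dominated convergence. The normalized conditional density is continuous in $y$ and the same for almost every $y$, hence for all $y$. So
$$f(y,z)=h\big(\lambda(y)z+\beta(y)\big)+k(y),$$
where $e^h$ is the density of $E$, $\lambda=1/\sigma$ and $\beta=-m/\sigma$. Up to an affine substitution and a constant, $h$ is a restriction of $f$. It is therefore $C^2$ and light.

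Consider the functions $(\lambda,\beta)\mapsto h(\lambda z+\beta)-h(\beta)$, indexed by $z$, with $\lambda$ frozen at $1$ in the non-scalar case. A common null vector $(\dot\lambda,\dot\beta)\ne0$ of their differentials would make $(\dot\lambda z+\dot\beta)\cdot\nabla h(\lambda z+\beta)$ constant in $z$. This contradicts the superlinear decay of $h$. Hence finitely many of these functions locally form a $C^2$ immersion. Their values at $(\lambda(y),\beta(y))$ are $f(y,z)-f(y,0)$, so $\lambda$, $\beta$ and $k$ are $C^2$. The density $p_Y=e^k/\lambda$ is light by integration over $z$.

Now assume (2) with $x_0=0$. Restricting to $y=0$ shows that $h$ is dissipative. For $t\ge1$, (2) gives $f(ty,tz)-f(y,z)\le(C-c|y|^{1+\delta})\log t$. Therefore
$$p_Y(ty)=t^{\dim Z}\int e^{f(ty,tz)}dz\le t^{\dim Z+C-c|y|^{1+\delta}}p_Y(y).$$
Differentiating at $t=1$ gives (2) for $Y$. $\square$

We restate this without coordinates. A function is *$V$-invariant* if it is constant on the cosets of the subspace $V$. A *step* of a light $f$ is a subspace $V\ne0$ with a $C^2$ representation
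$$f=h\circ\varepsilon+k,\qquad \varepsilon(p+v)=\varepsilon(p)+\lambda(p)v\quad(v\in V). \tag{3}$$
Here $\varepsilon$ takes values in $V$, the functions $k$ and $\lambda$ are $V$-invariant, $\lambda$ is positive and bounded, and $\lambda\equiv1$ if $\dim V\ge2$.

The source of the step is $\varepsilon(X)$, with density $e^h$. It is independent of the quotient $X/V$, and after normalization it is determined by $V$. A cascade of $X$ consists of a step $V$ and a cascade of $X/V$. A light vector is simple exactly when it has no step other than the whole space.

Since $h$ is light, for every linear form $s$ on $V$ the function $h-s$ has a maximizer $e_s$. We call it a *contact point*. It satisfies
$$dh(e_s)=s,\qquad h(e_s+v)-h(e_s)\le s(v)\quad(v\in V). \tag{4}$$

For a second step $W$ we write $f=g\circ\eta+l$, with $\mu$ in place of $\lambda$.

**Theorem 2.2** (Exchange). *Let $V\ne W$ be steps of a light $f$ with simple, steep sources. Then $V\cap W=0$, and one of the following holds.*

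*(a) $\varepsilon$ is $W$-invariant and $\eta$ is $V$-invariant.*

*(b) Both sources are Gaussian scalars, and $f$ is quadratic on every coset of $V+W$.*

The proof occupies the rest of this section and treats one coset of $V+W$ at a time. On a coset, the second half of (a) implies the first. Indeed, $f$ is then the sum of a function of the $V$-coordinate and a function of the $W$-coordinate. So the conditional law along $V$, which determines $\varepsilon$, does not depend on the $W$-coordinate.

Gaussians enter through the next lemma, whose method is classical in characterization problems [12]. We use Marcinkiewicz's theorem [15]: if $e^P$ is a characteristic function and $P$ is a polynomial, then $\deg P\le2$.

**Lemma 2.3.** *Let $x,y$ range over Euclidean spaces, and let*
$$\rho(x,y)=q_1(x-m(y))\,a(y)=q_2(y-n(x))\,b(x),$$
*where all functions are continuous and $q_1,q_2$ are probability densities. Assume $0<\rho\le Ce^{-c|(x,y)|^{1+\delta}}$. If $n$ is injective, then $q_1$ is Gaussian.*

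*Proof.* The functions $q_1$, $q_2$ and $b=\int\rho\,dy$ obey tail bounds of the same form. So $M(z)=\int e^{z\cdot x}q_1(x)\,dx$ is entire of finite order. Suppose $M(z)=0$ for a complex vector $z$. Then for every $y$,
$$0=\int e^{z\cdot x}\rho(x,y)\,dx=(q_2*\nu)(y),$$
where $\nu$ is the image under $n$ of the finite complex measure $e^{z\cdot x}b(x)\,dx$. The Fourier transform of $q_2$ is real analytic, hence nonzero on a dense set, and so $\nu=0$. But injectivity gives $\nu(n(K))=\int_Ke^{z\cdot x}b(x)\,dx$, which is nonzero for a small closed ball $K$.

Thus $M$ has no zeros. By Hadamard's factorization theorem, $t\mapsto M(t\theta)$ is the exponential of a polynomial for every real $\theta$. By Marcinkiewicz's theorem every projection of $q_1$ is Gaussian. $\square$

### 2.2 Two scalar sources

We first remove the scales.

**Lemma 2.4.** *Suppose that on $\mathbb R^2$*
$$f(x,y)=h\big(\lambda(y)x+\beta(y)\big)+k(y)=g\big(\mu(x)y+\gamma(x)\big)+l(x),$$
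*with $C^1$ functions and $\lambda,\mu>0$. If $h$ is steep and $\lambda$ is bounded, then $\lambda$ is constant.*

*Proof.* Put $\varepsilon=\lambda(y)x+\beta(y)$. The first representation gives $f_x=\lambda h'(\varepsilon)$ and $f_y=k'+(\lambda'x+\beta')h'(\varepsilon)$. The second gives $f_x=l'(x)+b_x(y)f_y$, where $b_x(y)=(\mu'(x)y+\gamma'(x))/\mu(x)$ is affine in $y$. For fixed $y$ and $x\to+\infty$ we obtain
$$\lambda(y)-x\,b_x(y)\big(\lambda'(y)+o(1)\big)=\frac{l'(x)}{h'(\varepsilon(x,y))}. \tag{5}$$

Let $e_j$ minimize $|h'|$ on $[j,\infty)$. Fix $y_0$ and define $x_j\to\infty$ by $\varepsilon(x_j,y_0)=e_j$. If $\lambda(y)>\lambda(y_0)$, then $\varepsilon(x_j,y)\ge e_j$ for large $j$. So at $x=x_j$ the modulus of (5) is no larger at $y$ than at $y_0$.

Scale the triple formed by $1$ and the two coefficients of $x_jb_{x_j}$ to unit length, and pass to a convergent subsequence. We get a unit vector $(t,a,b)$, depending on $y_0$, such that $Q(y):=t\lambda(y)-(ay+b)\lambda'(y)$ satisfies
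$$|Q(y)|\le|Q(y_0)|\quad\text{whenever }\lambda(y)>\lambda(y_0). \tag{6}$$

Suppose $\lambda_-:=\inf\lambda<\lambda_+:=\sup\lambda$. There are sequences $y_i^\pm$ with
$$\lambda(y_i^\pm)\to\lambda_\pm,\qquad(1+|y_i^\pm|)\,\lambda'(y_i^\pm)\to0.$$
This is a form of Ekeland's principle [5]: take $y_i^\pm=\sinh u_i$, where $u_i$ minimizes $\mp\lambda(\sinh u)+u^2/i$, and note that $u_i^2/i$ is bounded.

Apply (6) with $y_0=y_i^-$ and pass to a limit of the unit vectors. The resulting $Q$ satisfies $|Q(y)|\le|t|\lambda_-$ wherever $\lambda(y)>\lambda_-$. Along $y_i^+$ this gives $|t|\lambda_+\le|t|\lambda_-$, so $t=0$. Hence $(ay+b)\lambda'(y)=0$ wherever $\lambda>\lambda_-$, with $(a,b)\ne0$. Also $\lambda'=0$ wherever $\lambda=\lambda_-$. So $\lambda'\equiv0$, a contradiction. $\square$

**Lemma 2.5.** *In lemma 2.4, assume further that $f$ is light, that all functions are $C^2$, and that the second representation is $g(y-n(x))+l(x)$. Then $n$ is constant or $f$ is quadratic.*

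*Proof.* We know that $\lambda$ is constant. Suppose that $n$ is not.

If $n'(x_1)=0$, then $\lambda h'(\lambda x_1+\beta(y))=l'(x_1)$ for all $y$, so $\beta$ is bounded by steepness. For each $x$ the difference $f(x,y)-f(x_1,y)$ is then bounded in $y$, and so is $g(y-n(x))-g(y-n(x_1))$. When $n(x)\ne n(x_1)$, this contradicts the superlinear decay of $g$.

So $n$ is injective, and $h$ is quadratic by lemma 2.3. Thus $f_{xx}$ is a constant $c_0$. Let $\Delta_t^2$ be the symmetric second difference in $x$. Choose $y$ so that $y-n(x)$ is a contact point of $g$ with slope $s$. By (4),
$$c_0t^2=\Delta_t^2f(x,y)\le-s\,\Delta_t^2n(x)+\Delta_t^2l(x).$$
As $s$ is arbitrary, $n$ is affine, with some slope $b\ne0$. Finally, $b^2g''(y-n(x))+l''(x)=c_0$ shows that $g''$ and $l''$ are constant. $\square$

*Proof of theorem 2.2 for $\dim V=\dim W=1$.* Lemma 2.4, with the roles of the steps reversed, shows that $\mu$ is constant on each coset of $V+W$. By lemma 2.5, on each coset either (a) holds or $f$ is quadratic. If $f$ is quadratic on one coset, both sources are Gaussian. Then $f$ is also quadratic on the cosets where (a) holds, and we have (b). $\square$

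### 2.3 A scalar source and a block

*Proof of theorem 2.2 for $\dim V=1<\dim W$.* If $V\subset W$, restricting $f$ to a coset of $W$ shows that $V$ is a step of $g$, contrary to simplicity. So $V\cap W=0$, and on a coset of $V+W$ we can write
$$f(x,y)=h\big(\lambda(y)x+\beta(y)\big)+k(y)=g(y-n(x))+l(x),\qquad x\in\mathbb R,\ y\in W.$$
We must show that $n$ is constant.

The function $l(x)=f(x,n(x))-g(0)$ tends to $-\infty$, so it has a maximizer $x_0$. Put $w=n'(x_0)$. For a linear form $s$ with $s(w)=0$, choose $y_s$ so that $y_s-n(x_0)$ is a contact point of $g$ with slope $s$. Then $f_x(x_0,y_s)=0$. Since $h$ is steep, $\varepsilon(x_0,y_s)$ is bounded uniformly in $s$. Since $\lambda$ is bounded, for fixed $x$ so is the left side of
$$f(x,y_s)-f(x_0,y_s)\le-s\big(n(x)-n(x_0)\big)+l(x)-l(x_0).$$
A linear function of $s$ that is bounded on one side vanishes. Hence $n(x)\in n(x_0)+\mathbb Rw$ for all $x$.

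Suppose $w\ne0$. Lemma 2.5 applies on every plane parallel to $V+\mathbb Rw$ in our coset, and shows that $f$ is quadratic there. So $h''$ is constant, $n$ is affine, and $g$ is quadratic on every line in direction $w$. Computing $f_{xx}$ at $x_0$ in both ways gives
$$\partial_w^2g(y-n(x_0))=\lambda(y)^2h''-l''(x_0),$$
which is bounded in $y$. The conditional laws of $e^g$ along $\mathbb Rw$ are therefore Gaussian with variances bounded below. So $\mathbb Rw$ is a step of $g$, contrary to simplicity. Hence $w=0$ and $n$ is constant. $\square$

### 2.4 Two blocks

We use the following fact [1]. If a $C^1$ function on a Euclidean space tends to $+\infty$ and has no critical points outside some ball, then its gradient has Brouwer degree $1$ on large balls. In particular, the gradient of a steep function is a proper map of degree $\pm1$.

*Proof of theorem 2.2 for $\dim V,\dim W\ge2$.* Now $\lambda=\mu=1$. Put $U=V\cap W$ and fix a coset $\mathcal C$ of $V+W$.

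**Part 1: the range of $d\varepsilon|_W$ is constant on $\mathcal C$.** Fix $p\in\mathcal C$ and let $V_0=d\varepsilon_p(W)$. This space contains $U$. Let $s$ be a linear form on $V$ that vanishes on $V_0$, and let $p_s\in p+V$ be the point with $\varepsilon(p_s)=e_s$. Then
$$dg(\eta(p_s))=df_{p_s}|_W=s\circ d\varepsilon_p|_W+dk_p|_W=dk_p|_W.$$
By steepness, $\eta(p_s)$ is bounded uniformly in $s$. For $w\in W$, (4) gives
$$g(\eta(p_s)+w)-g(\eta(p_s))=f(p_s+w)-f(p_s)\le s\big(\varepsilon(p+w)-\varepsilon(p)\big)+k(p+w)-k(p).$$
The left side is bounded in $s$, so the term linear in $s$ vanishes. Thus $\varepsilon(p+W)\subset\varepsilon(p)+V_0$.

It follows that $V_0$ is the direction of the affine hull of $\varepsilon(p+W)$. That direction does not change when $p$ moves along $V$ or $W$. So $V_0$ is constant on $\mathcal C$. Symmetrically, $W_0=d\eta_p(V)$ is constant on $\mathcal C$, and $\eta(p+V)\subset\eta(p)+W_0$.

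**Part 2: $\dim V_0=\dim W_0$ and $\varepsilon(p+W)=\varepsilon(p)+V_0$.** Differentiating $f$ along $V$ at $p+w$ gives
$$dh(\varepsilon(p+w))=dg(\eta(p)+w)\circ d\eta_p|_V+dl_p|_V.$$
Compose with a right inverse of $d\eta_p|_V:V\to W_0$. We obtain a $C^1$ map $\Gamma:\varepsilon(p)+V_0\to W_0^*$ with
$$dg(\eta(p)+w)|_{W_0}=\Gamma(\varepsilon(p+w)).$$
Since $dg$ is onto, so is $\Gamma$, and hence $\dim V_0\ge\dim W_0$. By symmetry the dimensions are equal.

Write $W=W_0\oplus W_1$ and define a map between spaces of equal dimension,
$$\Psi:W\to(\varepsilon(p)+V_0)\times W_1^*,\qquad\Psi(w)=\big(\varepsilon(p+w),\ dg(\eta(p)+w)|_{W_1}\big).$$
The composite $(\Gamma\times\mathrm{id})\circ\Psi=dg(\eta(p)+\cdot)$ is proper of degree $\pm1$. In particular $\Psi$ is proper.

The preimage of a regular value of the composite is a finite union of regular fibers of $\Psi$. Each fiber contributes $\pm\deg\Psi$ to the degree of the composite. So $\deg\Psi\ne0$ and $\Psi$ is onto, which proves the claim.

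**Part 3: $V_0$ is $0$ or $V$.** Suppose $\eta(p+v)=\eta(p)$ with $v\in V$. Then $f(p+v+w)-f(p+w)$ does not depend on $w\in W$. By part 2 this means that
$$h(e+v)-h(e)\ \text{ is constant for } e\in\varepsilon(p)+V_0. \tag{7}$$
For $0\ne v\in V_0$, (7) would make $j\mapsto h(e+jv)$ affine on $\mathbb Z$, which is impossible. So $\eta$ maps $p+V_0$ injectively into $\eta(p)+W_0$. By invariance of domain its image is open.

Consequently, for every small $v\in V$ there is $v_0\in V_0$ with $\eta(p+v)=\eta(p+v_0)$. Apply (7) at $p+v_0$ to the vector $v-v_0$. It shows that the conditional laws of $e^h$ on $\varepsilon(p)+V_0$ and on $\varepsilon(p)+v+V_0$ are translates of each other. The point $\varepsilon(p)\in V$ is arbitrary and $V$ is connected, so all conditional laws along $V_0$ are translates. If $V_0\ne0$, it is therefore a step of $h$, and simplicity gives $V_0=V$. Likewise $W_0$ is $0$ or $W$.

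If $V_0=W_0=0$, then $U=0$ and (a) holds on $\mathcal C$. By part 2 only one other case remains.

**Part 4: $V_0=V$, $W_0=W$ is impossible.** In this case $\dim V=\dim W$, so $U$ is a proper subspace of both. Take coordinates $(u,x,y)$ on $\mathcal C$ such that $u$ runs along $U$, $(u,x)$ along $V$, and $(u,y)$ along $W$. Integrating $e^f$ over $u$ gives
$$\rho(x,y)=q_1(x-m(y))\,e^{k(y)}=q_2(y-n(x))\,e^{l(x)},$$
where $q_1,q_2$ are the marginals of $e^h,e^g$ modulo $U$.

If $n(x)=n(x')$, then $\eta(u,x',0)=\eta(0,x,0)$ for a suitable $u$, and part 3 gives $x=x'$. So $n$ is injective, and by symmetry so is $m$. By lemma 2.3, $q_1$ and $q_2$ are Gaussian.

The diagonal blocks of the Hessian of $\log\rho$ are then constant. The mixed block depends only on $y$ by the first representation and only on $x$ by the second. So $\rho$ is a multiple of a nondegenerate Gaussian density, and $\nabla\log\rho$ is a bijection. Its two components are invertible affine functions of $x-m(y)$ and $y-n(x)$. Hence the pair $(x-m(y),\,y-n(x))$ takes all values.

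Up to translation, the conditional law of $u$ given $(x,y)$ depends only on $x-m(y)$, and also only on $y-n(x)$. It is therefore the same everywhere. If $U\ne0$, this makes $U$ a proper step of $h$. If $U=0$, then $e^h=q_1$ is a Gaussian of dimension at least two. Both contradict simplicity. $\square$

## 3 Sequential extraction of the sources

Call two lists of simple sources *equivalent*, written $\sim$, if they are related as in theorem 1.3. This is an equivalence relation, and it is compatible with concatenation. Call a cascade *good* if its sources are simple and steep. The following lemma says that one may remove any simple steep source and never has to backtrack. Its proof is the classical Jordan–Hölder induction.

**Lemma 3.1.** *Let a light $X$ have a good cascade with sources $\mathcal E$, and let $W$ be a step with a simple, steep source $\eta$. Then $X/W$ has a good cascade with sources $\mathcal F$ such that $\mathcal E\sim(\mathcal F,\eta)$.*

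*Proof.* We use induction on the length. Let $V$ be the last step of the cascade, and write $\mathcal E=(\mathcal E_0,\varepsilon)$. If $V=W$, take $\mathcal F=\mathcal E_0$. This covers length one, since otherwise $V\cap W=0$ by theorem 2.2.

Let $V\ne W$. We claim that the image of $W$ is a step of $X/V$, that the image of $V$ is a step of $X/W$, and that their sources $\bar\eta,\bar\varepsilon$ are simple and steep with $(\bar\eta,\varepsilon)\sim(\bar\varepsilon,\eta)$.

In case (a) of theorem 2.2, the functions $\lambda$, $\mu$ and $f-h\circ\varepsilon-g\circ\eta$ are $(V+W)$-invariant. The claim holds with $\bar\varepsilon=\varepsilon$ and $\bar\eta=\eta$.

In case (b), the conditional law on each coset of $V+W$ is a bivariate Gaussian. Each marginal variance is at least the corresponding conditional variance, so it is bounded below. Both images are therefore steps with Gaussian sources. Both $\bar\eta^2+\varepsilon^2$ and $\bar\varepsilon^2+\eta^2$ equal the squared Mahalanobis distance from the conditional mean, and the claim follows.

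By induction, $X/(V+W)$ has a good cascade with sources $\mathcal G$ such that $\mathcal E_0\sim(\mathcal G,\bar\eta)$. Then $\mathcal F=(\mathcal G,\bar\varepsilon)$ belongs to a good cascade of $X/W$, and $\mathcal E\sim(\mathcal G,\bar\eta,\varepsilon)\sim(\mathcal F,\eta)$. $\square$

*Proof of theorems 1.3 and 1.4.* Given two good cascades, apply lemma 3.1 to the first cascade and the last step $W$ of the second. Induction on the dimension, applied to $X/W$, proves theorem 1.4. By lemma 2.1 every complete cascade of a dissipative vector is good. This gives uniqueness in theorem 1.3.

For existence, take a cascade of maximal length. If some $E_i$ is not simple, it is not scalar, so $E_i=S_i-m_i(S_1,\dots,S_{i-1})$. Substituting this into a nontrivial cascade of $E_i$ splits the $i$-th equation into several of the form (1). This contradicts maximality. $\square$

### 3.1 Recovering the order

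*Proof of theorem 1.5.* Fix a complete cascade with blocks $S_i^\circ$ and sources $E_i$. By lemma 2.1 the map from $X$ to $(E_1,\dots,E_r)$ is a $C^2$ diffeomorphism, so almost sure identities between sources hold everywhere.

If $G,G'$ are the Gaussian sources of two complete cascades, then $|G'|=|G|$. The sign of $G'$ is constant on each of the connected sets $\{G>0\}$ and $\{G<0\}$, and $G'$ takes both signs. So $G'=\pm G$.

For an index set $I$, let $\mathcal L_I$ be the space of linear forms in $X$ that depend only on $(E_i)_{i\in I}$, and let $d_I=\sum_{i\in I}\dim E_i$. Comparing ranks of differentials gives $\dim\mathcal L_I\le d_I$. Call $I$ *closed* if equality holds. We have $\mathcal L_{I\cap J}=\mathcal L_I\cap\mathcal L_J$ and $\mathcal L_{I\cup J}\supset\mathcal L_I+\mathcal L_J$. So for closed $I,J$,
$$d_I+d_J\le\dim\mathcal L_{I\cup J}+\dim\mathcal L_{I\cap J}\le d_{I\cup J}+d_{I\cap J}=d_I+d_J.$$
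Thus unions and intersections of closed sets are closed. Initial segments of any complete cascade are closed as well.

Let $I(i)$ be the smallest closed set containing $i$, and write $j\prec i$ for $j\in I(i)\setminus\{i\}$. Since $I(i)\subset\{1,\dots,i\}$, this is a partial order, and the order of every complete cascade extends it. The set $I(i)\setminus\{i\}=I(i)\cap\{1,\dots,i-1\}$ is closed.

Each form in $\mathcal L_{I(i)}$ is a linear combination of $S_1^\circ,\dots,S_i^\circ$. The map taking it to its coefficient on $S_i^\circ$ has kernel $\mathcal L_{I(i)\setminus\{i\}}$, so it is onto by a dimension count. Hence we can add a linear function of the earlier blocks to $S_i^\circ$ and obtain a block $S_i$ with entries in $\mathcal L_{I(i)}$.

Then $S_i=m_i+\sigma_iE_i$, where $m_i,\sigma_i$ depend only on the $E_j$ with $j\prec i$. By induction these are functions of the $S_j$ with $j\prec i$. So every linear extension yields a complete cascade, which proves (i) and the uniqueness of $\prec$. In any other cascade of the form (ii), the entries of the $i$-th block lie in $\mathcal L_{I(i)}$, which is spanned by $S_i$ and the $S_j$ with $j\prec i$. This proves (ii).

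Blocks from different connected components are independent. Suppose the vector belonging to a component $I$ split into two independent components. These are dissipative, and their complete cascades can be placed at the start of a complete cascade of $X$ in either order. By (i), no relation joins the two parts of $I$, a contradiction. This proves (iii). $\square$

### 3.2 Generalization to matrix-valued scales

Under a further tail assumption, blocks may be rescaled too. A steep source has *power tails* if $H=-h$ satisfies $c|e|^\alpha\le H(e)\le C|e|^\alpha$ and $|\nabla H(e)|\le C|e|^{\alpha-1}$ for large $e$ and some $\alpha>1$.

A *matrix cascade* is a representation (1) with $C^2$ functions $m_i$ and invertible matrix-valued $C^2$ functions $\sigma_i$. We require that $\sigma_i^{-1}$ is bounded and that every $\sigma_i(y')^{-1}\sigma_i(y)$ has only positive real eigenvalues. The latter holds for symmetric square roots and for Cholesky factors of arbitrary covariance matrices.

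**Theorem 3.2.** *Two matrix cascades of a light vector, whose sources are simple with power tails, have the same length. After a permutation, $E_i'$ is an affine image of $E_i$ in law. This holds almost surely if $E_i$ is non-Gaussian and its law has only finitely many affine symmetries.*

*Proof.* Steps now have the form (3) with a bounded matrix $\Lambda(p)$ in place of $\lambda(p)$. Let $V,W$ be two such steps, and fix $p$ and $w\in W$. The function $l$ is bounded above because $f$ is. The power tails of $g$ therefore give, for every $\tau>0$ and all $v\in V$,
$$|f(p+v+w)-f(p+v)|\le-\tau\,g(\eta(p+v))+C_\tau\le-\tau f(p+v)+C_\tau'.$$
So $f(p+v+w)/f(p+v)\to1$ as $v\to\infty$.

Also $f(p+v)=-(1+o(1))H(\Lambda(p)v)$, and likewise at $p+w$. Hence $R=\Lambda(p+w)\Lambda(p)^{-1}$ satisfies $H(Re)/H(e)\to1$. The same holds for all integer powers of $R$, so $\|R^j\|\le(C/c)^{1/\alpha}$ for all $j\in\mathbb Z$. Since the eigenvalues of $R$ are positive, $R=I$.

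By symmetry, both scales are constant on each coset of $V+W$. For $V\ne W$, theorem 2.2 applies to the restriction of $f$ to each coset, and its conclusion follows for $f$ as in section 2.2.

The induction of lemma 3.1 and theorem 1.4 now goes through, with $\sim$ meaning the relation asserted here. Only the case $V=W$ changes. There $\eta=T(p)\varepsilon$ for a continuous, $V$-invariant family of affine maps, each carrying the law of $\varepsilon$ to that of $\eta$. This family is constant when the symmetry group is finite. $\square$

## 4 Examples

We first relate simplicity to irreducibility.

**Proposition 4.1.** *A light log-concave vector is simple if and only if it is irreducible.*

*Proof.* It suffices to show that a proper step $Z=m(Y)+\sigma(Y)E$ yields an independent component. Put $h^*(s)=\max_e(h(e)+s\cdot e)$. For each $s$, the function
$$y\mapsto\max_z\big(f(y,z)+s\cdot z\big)=k(y)+s\cdot m(y)+h^*(\sigma(y)s)$$
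is concave.

In the scalar case, $2k+\varphi(s\sigma)$ is therefore concave, where $\varphi(t)=h^*(t)+h^*(-t)-2h^*(0)$ is convex, nonnegative and unbounded, with $\varphi(0)=0$. Suppose $\sigma(y_0)=a\sigma(y_1)$ with $a>1$. Concavity along the line through these points, evaluated at $y_1+j(y_1-y_0)$, gives
$$0\le\big(1-j(a-1)\big)\,\varphi(s\sigma(y_1))+C_j$$
for all $s$. This fails for $j>1/(a-1)$, so $\sigma$ is constant.

In every dimension, then, $k+s\cdot m$ is concave for all $s$. So $m$ is affine, and $Z-m(Y)$ is an independent component up to a constant. $\square$

For example, the density proportional to $e^{-|x|^4}$ is simple in every dimension, because $\partial_a\partial_b|x|^4$ does not vanish identically for any $a,b\ne0$.

Second, theorem 1.3 fails for $\delta=0$. Let $Z_1,Z_2$ be the logarithms of independent standard exponentials. Their joint density satisfies (2) with $\delta=0$. The ratio and the sum of the exponentials are independent, so
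$$S_1=Z_1-Z_2,\qquad S_2=Z_2=-\log(1+e^{S_1})+\log(e^{Z_1}+e^{Z_2})$$
is a second complete cascade with different sources. This is one of the reversible models of [20].

Third, the lower bound on the scales is needed. The density proportional to $\exp(-x^4-y^4-x^4y^4)$ is dissipative; such densities are studied in [2]. Without that bound it would have the two pairs of non-Gaussian sources
$$\big(Y,\ X(1+Y^4)^{1/4}\big)\qquad\text{and}\qquad\big(X,\ Y(1+X^4)^{1/4}\big).$$

Finally, statement (ii) of theorem 1.3 cannot be strengthened to a constant rotation. Let $Z$ have density proportional to $e^{-z^4}$. Given $Z$, let $X_1,X_2$ be jointly Gaussian with mean zero, unit variances and correlation $\rho=\tanh(Z)/10$. The vector $(Z,X_1,X_2)$ is dissipative. In this order its Gaussian sources are $G_1=X_1$ and $G_2=(X_2-\rho X_1)/\sqrt{1-\rho^2}$. In the order $(Z,X_2,X_1)$, the first Gaussian source is $\rho G_1+\sqrt{1-\rho^2}\,G_2$.

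## 5 Conclusion

The uniqueness of general ISA extends to nonlinear triangular interactions. A dissipative random vector determines its simple non-Gaussian sources and the number of its Gaussian ones. With at most one Gaussian it also determines the order in which the sources act, and ISA retains only the connected components of that order.

These results concern distributions, and we give no finite-sample algorithm. They need smooth positive densities with light tails, whereas linear ISA needs only a covariance. Matrix-valued scales are covered only under the additional hypotheses of theorem 3.2, and removing those hypotheses remains open.
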